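\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Error Exponents for Matrix Completion\\ Under Monotonic Single Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix of rank $r$ usually acquires high rank when an unknown monotonic function is applied to its entries. Ganti, Balzano and Willett showed, under spectral assumptions, that such an $n\times m$ matrix can be completed from about $(mn)^{2/3}$ noisy entries. We remove the spectral assumptions and need only a linear number of entries. For every fixed $r\ge2$, with $d$ observations per row, our estimator has mean squared error $\tilde O(d^{-(r+3)/(2r+2)})$ if the function is Lipschitz, and $\tilde O(d^{-1/2})$ if it is merely monotonic. The first rate is faster than those known for spectral methods and convex relaxations. The running time is a fixed polynomial in $n$ times a large factor depending only on $r$ and $d$. We also prove that low-degree polynomial estimators cannot improve either exponent, or the dependence on the Lipschitz constant.
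\end{abstract}

\section{Introduction}
Matrix completion asks for an estimate of a whole matrix from a small random sample of its entries. The classical theory assumes low rank. Measured data, however, often pass through a nonlinearity: scores are rounded to ratings, sensors saturate, and distances become kernel values. Ganti, Balzano and Willett~\cite{gbw} modelled this by applying an unknown monotonic function to each entry of a low-rank matrix. They called the problem monotonic matrix completion (MMC).

Their main theorem concerns a Lipschitz function $g^\star$ and a rank $r$ matrix $Z^\star\in[-1,1]^{n\times m}$, with $m\le n$. It assumes that $\|Z^\star\|=O(\sqrt n)$ and that the $(r+1)$-th singular value of the noisy matrix is $\tilde O(\sqrt n)$. In its most favourable case, about $(mn/\epsilon)^{2/3}$ observations give a mean squared error (MSE) of order $\sqrt{r/m}+\epsilon$. The first assumption is strong. It implies $\|Z^\star\|_F^2=O(rn)$, so the target is within mean squared distance $O(r/m)$ of a constant matrix. We study the model without these assumptions, and ask what accuracy is possible without a search that is exponential in $n$.

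\subsection{Model and contributions}\label{sec:model}
Let $m\le n$, $r\ge2$ and $L\in[1,\infty]$. We assume the following.
\begin{itemize}
\item[M1.] $M^\star_{ij}=g^\star(Z^\star_{ij})$, where $Z^\star\in[-1,1]^{n\times m}$ has rank at most $r$.
\item[M2.] $g^\star$ is nondecreasing and $L$-Lipschitz. The value $L=\infty$ allows every nondecreasing function.
\item[M3.] $X=M^\star+N$, where $N$ has independent entries of mean zero, and $|X_{ij}|\le1$.
\item[M4.] We observe $X$ on a list $\Omega$ of $dn$ indices, drawn uniformly with replacement and independently of $N$. Here $2\le d\le m$.
\end{itemize}
The error of an estimator is $\MSE(\hat M)=\bbE\|\hat M-M^\star\|_F^2/(mn)$. Our results are expressed through
\begin{equation}\label{eq:R}
R=\min\Bigl\{\sqrt d,\ (L^2d)^{\frac{r-1}{2r+2}}\Bigr\}.
\end{equation}
\begin{enumerate}
\item Section~\ref{sec:alg} gives an algorithm that repeatedly refines partitions of the rows and columns. It estimates neither $g^\star$ nor $Z^\star$, and it does not need to know $L$.
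\item Theorem~\ref{thm:main} bounds its MSE by $R/d$, up to a power of $\log d$. No condition on singular values, no lower bound on the slope of $g^\star$, and no distribution for the factors of $Z^\star$ is assumed. The theorem also covers rounding functions, which motivate~\cite{gbw} but are excluded from its analysis.
\item Theorem~\ref{thm:lower} shows that low-degree polynomial estimators have MSE at least $R/(256d)$, even when $g^\star$ is known.
\end{enumerate}
For each fixed rank and target accuracy $\epsilon$, the algorithm runs in polynomial time, with an exponent that depends on neither. Its running time is not polynomial in $1/\epsilon$, and we do not propose it as a practical method.

\section{Related work}
Singular value thresholding~\cite{chatterjee} applies to Lipschitz functions of latent vectors. Xu's analysis~\cite{xu}, stated for sparse graphons with $d\gtrsim\log n$, gives the rate $d^{-2/(r+2)}$ in latent dimension $r$. For a known, regular transfer function, the convex program of Davenport et al.~\cite{davenport} has rate $\sqrt{r/d}$. Faster rates are available in generalized factor models with a known link and further regularity; see~\cite{huanggu} and its references. The Isotron and its descendants~\cite{kalai,kakade,hu} handle an unknown Lipschitz function, but their guarantees decay no faster than the inverse square root of the sample size.

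If computation is ignored, least squares over block matrices~\cite{gao} gives the rate $\tilde O(1/d)$ for Lipschitz $g^\star$ when the matrix is large compared with $d$. Lee et al.~\cite{lee} treat monotonic transformations through sign rank, with an estimator defined by nonconvex risk minimization. To our knowledge, no polynomial time guarantee under M1--M4 was faster than $d^{-1/2}$, and none for $L=\infty$ had an exponent independent of $r$, even with $r$ and $d$ held fixed.

Our lower bound uses the cumulant method of Schramm and Wein~\cite{schramm}. Luo and Gao~\cite{luo} applied it to graphons and biclustering, and Sohn and Wein~\cite{sohn} sharpened it to reach the Kesten--Stigum threshold. Our calculation is a variant of theirs. What we add is an embedding of a signed block model in the MMC model that matches the upper bound.

The upper bound also borrows several ideas. Refining partitions by rank one tests comes from Frieze and Kannan~\cite{frieze}, and searching a top singular subspace from Kolla~\cite{kolla}. Lemma~\ref{lem:noise} follows the nonbacktracking method of~\cite{bbk,mop}, with a weighted Ihara--Bass identity as in~\cite{watanabe}. Lemma~\ref{lem:core} uses Forster's transform~\cite{forster,hklm}, which we apply repeatedly as in~\cite{dkt}. That lemma is related to the existence of large homogeneous rectangles in matrices of low sign rank~\cite{alon}. The covering argument in Lemma~\ref{lem:space} is that of Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bi}.

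\section{An algorithm for matrix completion}\label{sec:alg}
We describe the main case, in which
\begin{equation}\label{eq:case}
m=n,\qquad d\ge d_0(r),\qquad \log n\ge\log^8d,
\end{equation}
for a large constant $d_0(r)$. Appendix~\ref{app:main} handles the other cases. Put $Q=\lfloor d^{2r}\rfloor$ and $T=\lceil c_r\log^6d\rceil$, with $c_r$ a large constant. Take $T$ disjoint batches from $\Omega$, each of size $\nu n=\lfloor dn/T\rfloor$.

A \emph{grid} $\cP=(\cA,\cB)$ is a partition $\cA$ of the rows together with a partition $\cB$ of the columns. Their parts are called cells, and the products $A\times B$ are called blocks. We write $w_A=|A|/n$ and $w_B=|B|/n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$, and inner products of arrays, are defined by averages. For example, $\|F\|_1=n^{-2}\sum_{ij}|F_{ij}|$, and $\|y\|_2^2=n^{-1}\sum_j|y_j|^2$ for $y\in(\bbR^K)^n$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the usual Frobenius norm is $\|\cdot\|_F$.

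\subsection{Reweighting the blocks}
Signals in different blocks may cancel in a spectral method. To align them we give each block a matrix weight. A \emph{table} of order $K\le d$ is a family of matrices $C_{AB}\in\bbR^{K\times K}$ such that, for all cells,
\begin{equation}\label{eq:table}
\|C_{AB}\|\le\sqrt d,\qquad \sum_Bw_BC_{AB}C_{AB}^\top\preceq I,\qquad \sum_Aw_AC_{AB}^\top C_{AB}\preceq I.
\end{equation}
Write $C_{ij}=C_{AB}$ for $(i,j)\in A\times B$. For an $n\times n$ matrix $F$, define an operator on $(\bbR^K)^n$ and a seminorm by
\[
(\cT_Fy)_i=\frac1n\sum_jF_{ij}C_{ij}y_j,\qquad
\tn F=\min_{F=F_0+F_1}\bigl(\|\cT_{F_0}\|+d^3\|F_1\|_1\bigr).
\]
Given a batch, let $Y_{ij}$ be $(n/\nu)X_{ij}$ times the number of occurrences of $(i,j)$ in the batch. We denoise $Y$ by the semidefinite program
\begin{equation}\label{eq:sdp}
\hat F\in\arg\min\bigl\{\tn{F-Y}:F\in[-1,1]^{n\times n}\bigr\}.
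\end{equation}
By~\eqref{eq:table}, $\|\cT_{\hat F}\|_F^2\le K$. Hence the right singular vectors of $\cT_{\hat F}$ with singular value above $d^{-1/2}$ span a space of dimension at most $d^2$. This space can be searched at a cost that does not grow exponentially with $n$.

\subsection{Refinement and selection}
Given a batch, the \emph{children} of a grid are the grid itself and all grids obtained as follows, or by the same procedure with rows and columns exchanged.
\begin{enumerate}
\item Choose $K\le d$ and a table of order $K$ with entries in $d^{-2}\mathbb Z$. Solve~\eqref{eq:sdp}.
\item Choose $\hat y$ from a $d^{-1/2}$-net of the ball $\|y\|_2^2\le2K$ in the singular space just described. Put $\hat z=\cT_{\hat F}\hat y$.
\item For each row cell $A$, choose at most $Q$ points from a fixed $d^{-1/2}$-net of the unit ball of $\bbR^K$. Split $A$ according to which chosen point is nearest to $\hat z_i$.
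\end{enumerate}
Let $\Gamma=d^{-1}\mathbb Z\cap[-1,1]$.

\begin{algorithm}[H]
\caption{Completion by grid refinement}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let generation $0$ consist of the grid with a single block.
\FOR{$t=1,\dots,T$}
\STATE Using batch $t$, form generation $t$ from all children of the grids in generation $t-1$.
\ENDFOR
\STATE Among the $\Gamma$-valued matrices that are constant on the blocks of some grid in generation $T$, output one that minimizes $\sum_{(i,j)\in\Omega}(\hat M_{ij}-X_{ij})^2$.
\end{algorithmic}
\end{algorithm}
For each grid, the last step only requires rounding the sample mean of each block. Solving~\eqref{eq:sdp} and computing singular value decompositions to accuracy $1/d$ changes only the constants below, so we treat them as exact.

\section{MSE analysis}
The notation $O_r(\cdot)$ hides constants that depend only on $r$.

\begin{thm}\label{thm:main}
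Assume M1--M4. There is an algorithm that, given $r$ and the observations, runs in time $\exp\exp(O_r(\log^8d))\cdot n^{O(1)}$ and returns $\hat M$ with
\[
\MSE(\hat M)=O_r\Bigl(\frac Rd\log^{16}d\Bigr)
=O_r\Bigl(\min\Bigl\{d^{-1/2},\ L^{\frac{r-1}{r+1}}d^{-\frac{r+3}{2r+2}}\Bigr\}\log^{16}d\Bigr).
\]
\end{thm}

An estimator has \emph{degree $D$} if each of its entries is a polynomial of degree at most $D$ in the observed values. The coefficients may depend on $\Omega$ in any way.

\begin{thm}\label{thm:lower}
Let $m=n$, and let $D\ge1$ satisfy $4R^2D^4\le n$. There is a function $g^\star$ satisfying M2 with the following property. For every estimator $\hat M$ of degree $D$, there is an instance of M1--M4 with this $g^\star$ and with $X_{ij}\in\{-1,1\}$ on which
\[
\MSE(\hat M)\ge\frac{R}{256\,d}.
\]
\end{thm}
Both theorems are proved in the appendix.

\paragraph{Interpretation of the results.} Up to powers of $\log(1/\epsilon)$, an MSE of $\epsilon$ is reached with
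\[
|\Omega|=O_r\Bigl(n\min\Bigl\{\epsilon^{-2},\ L^{\frac{2r-2}{r+3}}\epsilon^{-\frac{2r+2}{r+3}}\Bigr\}\Bigr)
\]
observations, provided this number is at most $mn$. For bounded $L$, the exponents of $1/d$ in the MSE compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
&$r=2$&$r=3$&$r=5$&$r\to\infty$\\\hline
Singular value thresholding~\cite{xu}&$1/2$&$2/5$&$2/7$&$0$\\
Convex relaxation, known $g^\star$~\cite{davenport}&$1/2$&$1/2$&$1/2$&$1/2$\\
Theorems~\ref{thm:main} and~\ref{thm:lower}&$5/6$&$3/4$&$2/3$&$1/2$\\\hline
\end{tabular}
\end{center}
The Lipschitz condition stops helping at $L=d^{1/(r-1)}$. For fixed $d$, Theorem~\ref{thm:lower} reaches degree of order $n^{1/4}$. Such bounds are commonly taken as evidence of computational hardness. They do not rule out all efficient algorithms, and we do not claim that our estimator has low degree.

The proof of Theorem~\ref{thm:main} has two stages. Monotonicity alone lets us reduce the mean \emph{absolute} error to about $d^{-1/2}$. We then show that on each cell most of the residual lies in a space of dimension about $\delta^{-(r-1)}$, apart from a squared error of $L\delta^2$ times the absolute error. This leads to an MSE of about $\delta^{-(r-1)}/d+L\delta^2/\sqrt d$, and the best $\delta$ gives~\eqref{eq:R}.

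\section{Conclusions and future work}
For every fixed rank $r\ge2$, we obtained an error rate for monotonic matrix completion and a low-degree lower bound that agree up to logarithms. The main open question is whether the same rate can be attained in time polynomial in both $n$ and $d$. This would require replacing the search over tables and controlling the number of cells.

\appendix
\section{Error analysis of grid refinement}
\subsection{Notation}
This section assumes~\eqref{eq:case}. We drop the stars from $M^\star$, $Z^\star$ and $g^\star$. A subscript $\cP$, $\cA$ or $\cB$ denotes averaging over blocks, row cells or column cells. Every grid in the algorithm has at most $Q^T=\exp(O_r(\log^7d))\le n^{1/8}$ cells on each side.

We can write $Z_{ij}=u_i^\top v_j$ with $u_i,v_j\in[-1,1]^r$. Indeed, choose a basis of maximal volume among the rows of $Z$, and let $u_i$ hold the coordinates of row $i$ in this basis. They lie in $[-1,1]$ by Cramer's rule.

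A square matrix with independent, centred, bounded entries has norm $O(\sqrt n)$ with probability at least $1-2\ee^{-n}$~\cite[Theorem 4.4.5]{vershynin}. In this section we condition on an $X$ with $\|X-M\|=O(\sqrt n)$. The batches remain independent. Summing over blocks shows that every table on a grid of the algorithm satisfies
\begin{equation}\label{eq:XM}
\|\cT_X-\cT_M\|\le Q^{2T}\sqrt d\,\|X-M\|/n\le d^{-1/2}.
\end{equation}
The \emph{cycle rank} of a connected multigraph is its number of edges minus its number of vertices plus one.

\subsection{Towards the proof of Theorem~\ref{thm:main}}
We first bound the sampling noise. Since $d$ may be constant, the bound must not contain a factor $\log n$.

\begin{lemma}\label{lem:noise}
For a fixed table and a fresh batch, $\bbE\tn{Y-X}=O(Td^{-1/2}\log^{3/2}d)$.
\end{lemma}
\begin{proof}
We have $\bbE Y=X$. By symmetrization it suffices to bound $\bbE\tn F$, where $F$ is obtained from $Y$ by giving each draw $e$ an independent random sign $\varepsilon_e$. Regard the draws as the edges of a bipartite multigraph on $2n$ vertices. Orient each edge both ways, and write $\bar e$ for the reverse of $e$. If $e$ leads from row $i$ to column $j$, put $W_e=\varepsilon_eX_{ij}C_{ij}$ and $W_{\bar e}=W_e^\top$.

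\textbf{Trimming.} Call a vertex heavy if the sum of $W_eW_e^\top$ over edges leaving it has norm above $\sigma^2=8d\log d$. This does not depend on the signs. The matrix Chernoff bound~\cite{tropp} states that a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $d$ and with total mean of norm at most $d$, has norm at least $sd$ with probability at most $K\ee^{\ee-1-s}$. Condition on one draw and apply this to the others, using~\eqref{eq:table} and $s=8\log d-1$. The draw has a heavy endpoint with probability at most $2d^{-5}$.

Put such draws in $F_1$ and the rest in $F_0$. Each draw contributes at most $1/(\nu n)$ to $\|F_1\|_1$, so $\bbE\|F_1\|_1\le2d^{-5}$. From now on we keep only the edges of $F_0$. Let $W$ be the symmetric block matrix whose $(a,b)$ block is $\sum_{e:a\to b}W_e$. Then $\|\cT_{F_0}\|=\|W\|/\nu$.

\textbf{Small subgraphs.} Put $\ell=\lceil\log n\rceil$ and $\chi=\lceil6\log d\rceil$. The expected number of subgraphs consisting of a tree on at most $\ell+1$ vertices and $\chi$ further edges between those vertices is at most
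\[
\sum_{v=2}^{\ell+1}\binom{2n}{v}v^{v-2+2\chi}\Bigl(\frac dn\Bigr)^{v-1+\chi}
\le\ell n(2\ee d)^{\ell+1}\Bigl(\frac{(\ell+1)^2d}{n}\Bigr)^{\chi}
\le n^{2+2\log d-\chi/2}\le\frac1n.
\]
Fix a graph with no such subgraph. Its connected subgraphs with at most $\ell$ edges have cycle rank below $\chi$. Only the signs are now random.

\textbf{Reduction to nonbacktracking walks.} Put $\theta=1/(6\ee^2\chi)$ and $\tau=\sigma/\theta$. Obtain $U_e$ from $W_e$ by replacing each singular value $s$ by the solution $\tilde s\in[0,1)$ of $\tilde s/(1-\tilde s^2)=s/\tau$. Then $U_e$ is $\varepsilon_e$ times a fixed matrix, and
\begin{equation}\label{eq:U}
U_{\bar e}=U_e^\top,\qquad (I-U_eU_e^\top)^{-1}U_e=W_e/\tau,\qquad \sum_{e\text{ leaving }a}U_eU_e^\top\preceq\theta^2I.
\end{equation}
For an array $f$ of vectors indexed by oriented edges, let $(\cN f)_e=U_e\sum_{e'}f_{e'}$. The sum is over the edges $e'\ne\bar e$ that leave the head of $e$. We claim that $\|W\|\le2\tau$ if the spectral radius $\rho(\cN)$ is below one.

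Let $t\in[0,1]$, and let $x$ be an array indexed by vertices. The equations $f_e=tU_e(x_b-f_{\bar e})$, for $e:a\to b$, have the unique solution
\[
f_e=(I-t^2U_eU_e^\top)^{-1}(tU_ex_b-t^2U_eU_e^\top x_a).
\]
Define $(H_tx)_a=x_a-\sum_{e\text{ leaving }a}f_e$. The matrix $H_t$ is symmetric and continuous in $t$, and $H_0=I$. If $H_tx=0$, then $f=t\cN f$, so $f=0$ and $x=0$. Thus $H_t$ is never singular, and $H_1\succ0$. By~\eqref{eq:U}, $H_1$ equals $I-W/\tau$ plus a block diagonal matrix of norm at most $\theta^2/(1-\theta^2)\le1$. Hence $W\preceq2\tau I$. The spectrum of $W$ is symmetric because the graph is bipartite, and the claim follows.

\textbf{Counting walks.} Let $U_\pi$ be the product of the $U_e$ along a walk $\pi$. Expanding the Frobenius norm gives
\[
\bbE\rho(\cN)^{2\ell}\le\bbE\|\cN^\ell\|_F^2\le2dnK\sum_{\pi,\pi'}\|U_\pi\|\,\|U_{\pi'}\|.
\]
The sum is over pairs of nonbacktracking walks of length $\ell$, with the same start and the same end, that together use each edge an even number of times.

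In the union of such a pair, mark the start, the end, and all vertices of degree at least three. All other vertices have degree two. The $v$ marked vertices therefore cut the union into $k$ segments. Since $k-v+1\le\chi-1$ and $2k\ge3(v-2)$, we have $k\le3\chi$. Both walks consist of whole segments, and each segment $\varsigma$ is traversed at least twice in total. As $\|U_\varsigma\|\le\theta^{|\varsigma|}$,
\[
\|U_\pi\|\,\|U_{\pi'}\|\le\theta^{2\ell}\prod_\varsigma\theta^{-2|\varsigma|}\|U_\varsigma\|^2.
\]
Summing over all walks $\varsigma$ of length $s$ from a given vertex, \eqref{eq:U} gives $\sum\|U_\varsigma\|^2\le\tr\sum U_\varsigma U_\varsigma^\top\le K\theta^{2s}$.

List and orient the segments so that each begins at the start or at the end of an earlier segment. There are $2n$ choices of start. Each segment has at most $3\chi$ possible first vertices and $\ell$ possible lengths. The union has maximum degree at most $6\chi$, so it carries at most $(6\chi)^{2\ell}$ pairs of walks from the start. Therefore
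\[
\bbE\rho(\cN)^{2\ell}\le4dn^2K(3\chi\ell K)^{3\chi+1}(6\chi\theta)^{2\ell}\le n^3\ee^{-4\ell}\le1/n,
\]
where the second inequality uses~\eqref{eq:case}.

Thus $\|W\|\le2\tau$ outside an event of probability $2/n$. On that event we put all of $F$ in $F_1$. We obtain $\bbE\tn F\le2\tau/\nu+d^3(2d^{-5}+2/n)$, and $\nu\ge d/(2T)$ finishes the proof.
\end{proof}

The next lemma lets the analysis choose a vector $y$ using the unknown matrix $M$. Some child then clusters the rows almost as if $y$ were known.

\begin{lemma}\label{lem:move}
There is a number $\lambda$, with $d^{-1/2}\le\lambda=O(Td^{-1/2}\log^{3/2}d)$, such that the following holds. Fix a grid $(\cA,\cB)$ of the algorithm, a table of order $K$, and $y$ with $\|y\|_2^2\le2K$. Put $z=\cT_My$. Suppose that for each $A\in\cA$ the points $z_i$, $i\in A$, are covered by $Q$ balls of radius $d^{-1/2}$ centred in the unit ball. Then, with probability at least $1/2$ over a fresh batch, some child $(\cA',\cB)$ satisfies
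\begin{equation}\label{eq:move}
\|z-z_{\cA'}\|_2\le\lambda\sqrt K.
\end{equation}
The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
Multiply the table by $1-1/(2d)$ and round its entries to $d^{-2}\mathbb Z$. Rounding moves each matrix by at most $1/(2d)$ in norm. The set~\eqref{eq:table} is convex and contains all families with norms at most one, so the result is a table. The operator $\cT_M$ changes by at most $d^{-1/2}$. We use the rounded table below.

Let $\lambda_0\ge d^{-1/2}$ be the bound of Lemma~\ref{lem:noise}. With probability at least $1/2$ we have $\tn{Y-X}\le2\lambda_0$. Since $X$ is feasible in~\eqref{eq:sdp}, the matrix $F=\hat F-X$ then satisfies $\tn F\le4\lambda_0$ and $|F_{ij}|\le2$.

Let $\|x\|_2=\|x'\|_2=1$. The terms of $\ip{x}{\cT_Fx'}$ with $|x_i|>d$ or $|x_j'|>d$ contribute at most $4d^{-1/2}$, because $n^{-1}\sum_{|x_i|>d}|x_i|\le1/d$. For any decomposition $F=F_0+F_1$, the other terms contribute at most $\|\cT_{F_0}\|+d^{5/2}\|F_1\|_1$. So $\|\cT_F\|\le8\lambda_0$, and~\eqref{eq:XM} gives $\|\cT_{\hat F}-\cT_M\|\le9\lambda_0$.

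Project $y$ on the searched singular space, and let $\hat y$ be a nearest net point. Since $\|\cT_{\hat F}\|\le\sqrt K$, we have $\|\cT_{\hat F}(y-\hat y)\|_2\le3\sqrt{K/d}$. Hence $\|\hat z-z\|_2=O(\lambda_0\sqrt K)$. In each cell choose the net points nearest to the centres of the covering balls. The point $q_i$ assigned to row $i$ satisfies $|q_i-z_i|\le2|\hat z_i-z_i|+2d^{-1/2}$. As $q$ is constant on the new cells, $\|z-z_{\cA'}\|_2\le\|z-q\|_2=O(\lambda_0\sqrt K)$.
\end{proof}

A \emph{move} consists of specifying a table and a vector as in Lemma~\ref{lem:move}, and receiving some refinement that satisfies~\eqref{eq:move}. The rest of this section is deterministic: it shows that few moves lead to an accurate grid. Note that a table for a grid is also a table for every refinement of it.

\subsection{Bounding the absolute error}
We use the following form of Forster's theorem~\cite{forster,hklm}; see~\cite[Theorem 2.1]{dkt}. Suppose that a finite list of nonzero vectors in a space $V$ has less than a fraction $\dim V_0/\dim V$ of its members in each proper nonzero subspace $V_0$. Then $V$ has an inner product for which the normalized vectors have second moment matrix $I/\dim V$.

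\begin{lemma}\label{lem:core}
Let $p=r+1$. To each nonempty set $S$ of rows, or of columns, one can assign a core $S^\circ\subseteq S$ with $|S^\circ|\ge|S|/(8p^3)$, and a list $\Phi(S)$ of $p+1$ functions $S\to[-1,1]$, with the following property. For every row set $S$, column set $J$ and $b\in\bbR$,
\[
\sum_{S^\circ\times J^\circ}|M_{ij}-b|\le33p^4\max_{\phi\in\Phi(S),\,\psi\in\Phi(J)}\Bigl|\sum_{S\times J}(M_{ij}-b)\phi(i)\psi(j)\Bigr|.
\]
\end{lemma}
\begin{proof}
Put $\tilde u_i=(u_i,1)\in\bbR^p$ and $\kappa=1/(2p)$. Among the nonzero subspaces $V$ that maximize $|\{i\in S:\tilde u_i\in V\}|/\dim V$, take one of least dimension. The set $\bar S=\{i\in S:\tilde u_i\in V\}$ has at least $|S|/p$ elements, and Forster's theorem applies to it. We measure lengths in the resulting inner product.

Let $S^\circ$ index the $\lceil\kappa^2|\bar S|/2\rceil$ shortest vectors in $\bar S$, and let $\rho$ be the largest of their lengths. The list $\Phi(S)$ consists of the indicator of $S^\circ$ and the orthonormal coordinates of $\tilde u_i/\max(|\tilde u_i|,\rho)$, extended by zero outside $\bar S$. Pad it with zero functions if needed. Define $\tilde v_j$, $V'$, $\bar J$, $J^\circ$, $\rho'$ and $\Phi(J)$ in the same way.

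Call the maximum in the statement $\Lambda$. By monotonicity there is a $t$ with $(M_{ij}-b)(Z_{ij}-t)\ge0$ for all $i,j$. On $\bar S\times\bar J$ we have $Z_{ij}-t=\beta(\tilde u_i,\tilde v_j)$ for a bilinear form $\beta$ on $V\times V'$. If $\beta=0$, then $M$ is constant there, and the two indicators prove the claim. Otherwise put
\[
G_{ij}=\frac{Z_{ij}-t}{\|\beta\|_F\max(|\tilde u_i|,\rho)\max(|\tilde v_j|,\rho')},\qquad
\Sigma=\sum_{\bar S\times\bar J}(M_{ij}-b)G_{ij}.
\]
Every term of $\Sigma$ is nonnegative. Expanding $\beta$ in coordinates gives $\Sigma\le p\Lambda$.

The numbers $\beta(\tilde u_i,\tilde v_j)/(\|\beta\|_F|\tilde u_i||\tilde v_j|)$ lie in $[-1,1]$ and have mean square at least $p^{-2}=4\kappa^2$. So at least a fraction $3\kappa^2$ of them have absolute value at least $\kappa$. They equal $G_{ij}$ unless $|\tilde u_i|<\rho$ or $|\tilde v_j|<\rho'$, which excludes a fraction at most $\kappa^2$. Hence either $G\ge\kappa$ or $G\le-\kappa$ on a fraction at least $\kappa^2$ of $\bar S\times\bar J$. The two cases are symmetric, and we treat the first.

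Some entry $(i_0,j_0)$ then has
\[
G_{i_0j_0}\ge\kappa,\qquad M_{i_0j_0}-b\le\frac{\Sigma}{\kappa^3|\bar S||\bar J|}.
\]
Let $(i,j)\in S^\circ\times J^\circ$, where the denominator of $G$ takes its smallest value. If $G_{ij}<\kappa$, then $Z_{ij}<Z_{i_0j_0}$, and so $M_{ij}\le M_{i_0j_0}$. If $G_{ij}\ge\kappa$, then $0\le M_{ij}-b\le(M_{ij}-b)G_{ij}/\kappa$. Summing gives
\[
\sum_{S^\circ\times J^\circ}(M_{ij}-b)_+\le\Sigma/\kappa^3+\Sigma/\kappa\le16p^4\Lambda.
\]
Finally, $|x|=2x_+-x$, and the indicators give $|\sum_{S^\circ\times J^\circ}(M_{ij}-b)|\le\Lambda$.
\end{proof}

The list $\Phi(S)$ does not depend on $J$ or $b$. This allows one pair of vectors to serve all blocks at once.

\begin{lemma}\label{lem:test}
There is $\gamma\in(0,1)$, depending only on $r$ and $d$, with $1/\gamma=O_r(\log^2d)$ and the following property. For every grid $\cP$, with residual $E=M-M_\cP$, there are a table of signs $C_{AB}\in\{-1,1\}$ and vectors $x,y\in[-1,1]^n$ such that
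\[
\ip{x}{\cT_Ey}\ge\gamma(\|E\|_1-4/d).
\]
\end{lemma}
\begin{proof}
From each cell remove its core, then the core of what remains, and so on for $h=\lceil8p^3\log d\rceil$ steps. At most a fraction $1/d$ of the cell is left. The entries outside the products of cores thus contribute at most $4/d$ to $\|E\|_1$.

The steps give each row cell $A$ functions $\phi_{A,k}$, and each column cell $B$ functions $\psi_{B,l}$, for $k,l\le h(p+1)$. We extend them by zero to the whole cell, and use zero functions once a cell is exhausted. Apply Lemma~\ref{lem:core} to every pair of steps in every block, with $b$ the mean of the block. This gives
\[
\|E\|_1-\frac4d\le33p^4\sum_{k,l}\frac1{n^2}\sum_{A,B}\Bigl|\sum_{A\times B}E_{ij}\phi_{A,k}(i)\psi_{B,l}(j)\Bigr|.
\]
Take the best pair $(k,l)$. Let $x=\phi_{A,k}$ on $A$ and $y=\psi_{B,l}$ on $B$, and let $C_{AB}$ be the sign of the innermost sum. The claim holds with $1/\gamma=33p^4h^2(p+1)^2$.
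\end{proof}

To count moves we need an elementary form of the $L\log L$ inequality for martingale square functions.

\begin{lemma}\label{lem:mart}
Let $\cP_0,\cP_1,\dots$ be successive refinements, and let $\Delta=\|M-M_{\cP_0}\|_1>0$. Then
\[
\sum_t\|M_{\cP_{t+1}}-M_{\cP_t}\|_1^2\le6\Delta^2\log(1+2/\Delta).
\]
\end{lemma}
\begin{proof}
Evaluate $\xi_t=M_{\cP_t}-M_{\cP_0}$ at a uniform random entry. This is a martingale with $|\xi_t|\le2$ and $\bbE|\xi_t|\le\Delta$. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(x)=1/(\Delta+|x|)$. Taylor's theorem and the Cauchy--Schwarz inequality give
\[
\bbE\Psi(\xi_{t+1})-\bbE\Psi(\xi_t)\ge\frac12\bbE\frac{(\xi_{t+1}-\xi_t)^2}{\Delta+|\xi_t|+|\xi_{t+1}|}\ge\frac{(\bbE|\xi_{t+1}-\xi_t|)^2}{6\Delta}.
\]
Sum over $t$, and use $\Psi(x)\le|x|\log(1+2/\Delta)$ for $|x|\le2$.
\end{proof}

\begin{proposition}\label{prop:l1}
From the grid with one block, $O_r(\log^6d)$ moves suffice to reach a grid $\cP$ with $\|M-M_\cP\|_1\le6\lambda/\gamma$. The implied constant does not depend on $T$.
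\end{proposition}
\begin{proof}
Suppose that the current residual $E=M-M_\cP$ has $\|E\|_1>6\lambda/\gamma$. Take the table and the vectors $x,y$ of Lemma~\ref{lem:test}. Make a row move with $y$, obtaining $\cA'$. Then make a column move with $x'=x_{\cA'}$, obtaining $\cB'$. The covering condition holds for both, since $K=1$ and $z$ takes values in $[-1,1]$.

The vector $\cT_My-\cT_Ey$ is constant on the old row cells. So~\eqref{eq:move} also holds for $\cT_Ey$, and
\[
\ip{x'}{\cT_Ey}=\ip{x}{(\cT_Ey)_{\cA'}}\ge\ip{x}{\cT_Ey}-\lambda.
\]
In the same way, replacing $y$ by $y'=y_{\cB'}$ loses at most $\lambda$. The matrix $(C_{ij}x_i'y_j')$ is bounded by one and is constant on the blocks of $\cP'=(\cA',\cB')$. Therefore
\[
\|M_{\cP'}-M_\cP\|_1=\|E_{\cP'}\|_1\ge\ip{x'}{\cT_Ey'}\ge\gamma\|E\|_1-3\lambda\ge\gamma\|E\|_1/2.
\]
Repeat this pair of moves, starting from absolute error $\Delta$. While the error exceeds both $\Delta/2$ and $6\lambda/\gamma$, each increment is at least $\gamma\Delta/4$. By Lemma~\ref{lem:mart} this can happen at most $96\gamma^{-2}\log(1+2d)$ times. The initial error is at most one, so $\lceil\log_2d\rceil$ halvings suffice.
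\end{proof}

\subsection{Bounding the squared error}
In the next lemma, norms and inner products of functions are averages over $A$.

\begin{lemma}\label{lem:space}
Let $(a_i)_{i\in A}$ be a finite family in the unit ball of $\bbR^r$, and let $0<\delta\le1$. There is a subspace $V\subseteq\bbR^A$ of dimension $O_r(\delta^{-(r-1)}\log d)$ with the following property. Suppose $f(i)=h(a_i^\top\omega)$, where $|\omega|=1$, the function $h$ is nondecreasing and $L'$-Lipschitz, and $|f|\le2$. Then
\[
\min_{\tilde f\in V}\|f-\tilde f\|_2^2\le\tfrac18\|f\|_2^2+4L'\delta^2\|f\|_1+32/d.
\]
\end{lemma}
\begin{proof}
\textbf{Sets of one size.} Fix an integer $1\le s\le|A|$. For a unit vector $\omega$, let $S(\omega)$ index the $s$ largest values of $a_i^\top\omega$, and let $\mu(\omega)$ be the centroid of these points. Choose $t(\omega)\ge1$ so that $\mu(\omega)+t(\omega)\omega$ lies on the sphere of radius two. Select directions whose images form a maximal $\delta$-separated subset of all these images. There are $O_r(\delta^{-(r-1)})$ selected directions. Call their sets $S(\omega')$ \emph{canonical}.

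For each $\omega$ there is a selected $\omega'$ with, in the evident notation,
\[
\delta^2\ge|\mu-\mu'+t\omega-t'\omega'|^2\ge2t(\mu-\mu')^\top\omega+2t'(\mu'-\mu)^\top\omega'.
\]
Both terms on the right are nonnegative, so $(\mu-\mu')^\top\omega\le\delta^2$. Match $S(\omega)\setminus S(\omega')$ with $S(\omega')\setminus S(\omega)$. Each matched pair $(i,i')$ has $(a_i-a_{i'})^\top\omega\ge0$, and hence $f(i)-f(i')\le L'(a_i-a_{i'})^\top\omega$. It follows that
\begin{equation}\label{eq:canon}
\sum_{S(\omega')}f\ge\sum_{S(\omega)}f-L'\delta^2s.
\end{equation}
Note that $S(\omega)$ carries the $s$ largest values of $f$.

\textbf{The subspace.} Put $\eta=1/32$, and use the sizes $\lceil(1-\eta)^l|A|\rceil$ for $0\le l\le\lceil\eta^{-1}\log d\rceil$. Every integer $k\in[|A|/d,|A|]$ has such a size in $[(1-\eta)k,k]$. Let $V$ be spanned by the indicators of all canonical sets of these sizes.

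For $\tau\in(0,2)$, let $k_\tau=|\{f>\tau\}|$. If $k_\tau<|A|/d$, put $S_\tau=\emptyset$. Otherwise let $S_\tau$ be the canonical set from~\eqref{eq:canon} of the largest available size not exceeding $k_\tau$. In both cases $|S_\tau|\le k_\tau$ and
\[
\sum_{S_\tau}f_+\ge(1-\eta)\sum_{f>\tau}f-L'\delta^2k_\tau-2|A|/d.
\]
Put $\tilde f=\int_0^2\mathbf 1_{S_\tau}\,\mathrm d\tau\in V$. Integrating gives
\[
\ip{f_+}{\tilde f}\ge(1-\eta)\|f_+\|_2^2-L'\delta^2\|f_+\|_1-4/d.
\]
Also $\|\tilde f\|_2^2\le|A|^{-1}\iint\min(k_\tau,k_{\tau'})\,\mathrm d\tau\,\mathrm d\tau'=\|f_+\|_2^2$. Hence
\[
\|f_+-\tilde f\|_2^2\le2\eta\|f_+\|_2^2+2L'\delta^2\|f_+\|_1+8/d.
\]
The same argument applies to $-f$, with direction $-\omega$. Subtract the two approximations and use $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\begin{proposition}\label{prop:l2}
From the grid of Proposition~\ref{prop:l1}, at most $2\lceil\log_2d\rceil$ further moves reach a grid $\cP$ with $\|M-M_\cP\|_2^2=O_r(Rd^{-1}\log^{16}d)$.
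\end{proposition}
\begin{proof}
Recall that $\lambda=O_r(d^{-1/2}\log^{15/2}d)$. If $R=\sqrt d$, no move is needed, because the squared error is at most twice the absolute error.

Assume $R<\sqrt d$, which implies $L\le d$. Put $\delta=(L^2d)^{-1/(2r+2)}$, so that
\[
\delta^{-(r-1)}=R,\qquad L\delta^2=R/\sqrt d.
\]
Let $\cP=(\cA,\cB)$ be any refinement of the starting grid, and let $E=M-M_\cP$. Averaging is a contraction for $\|\cdot\|_1$, so $\|E\|_1\le12\lambda/\gamma$. We show that two moves nearly halve $\|E\|_2^2$.

\textbf{Projecting the residual.} Apply Lemma~\ref{lem:space} to the points $u_i/\sqrt r$ in each row cell, and to the points $v_j/\sqrt r$ in each column cell. We obtain spaces $V_A$ and $V_B$ of dimension at most $K=O_r(R\log d)$, and $K\le d$ by~\eqref{eq:case}. Let $P$ and $P'$ be the orthogonal projections on $\bigoplus_AV_A$ and $\bigoplus_BV_B$.

Each column of $E$, restricted to a row cell, satisfies the hypotheses of the lemma with $L'=rL$. So does each row restricted to a column cell. Put $\zeta=48rL\delta^2\lambda/\gamma+32/d$ and $E^\flat=PEP'$. Averaging the bounds gives
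\begin{equation}\label{eq:flat}
\|E-E^\flat\|_2^2\le\|E-PE\|_2^2+\|E-EP'\|_2^2\le\tfrac14\|E\|_2^2+2\zeta.
\end{equation}

\textbf{Constructing a table.} For each row cell $A$, take a singular value decomposition
\[
E^\flat_{ij}=\sum_{k}s_{A,k}\phi_{A,k}(i)f_{A,k}(j),\qquad i\in A,\ j\in[n].
\]
There are at most $K$ terms. The $\phi_{A,k}\in V_A$ are orthonormal for the average over $A$, and the $f_{A,k}\in\bigoplus_BV_B$ are orthonormal for the average over $[n]$. Discard the terms with $s_{A,k}<d^{-1/2}$. The discarded matrix has squared norm at most $K/d$ and is orthogonal to $E-E^\flat$.

Let $f_A(j)\in\bbR^K$ list the remaining values $f_{A,k}(j)$. For $j\in B$, let $\psi(j)\in\bbR^K$ list the values of a basis of $V_B$ that is orthonormal for the average over $B$. Pad both vectors with zeros. Put $D_{AB}=\avg_{j\in B}f_A(j)\psi(j)^\top$. Then $f_A(j)=D_{AB}\psi(j)$ on $B$, and
\[
\sum_Bw_BD_{AB}D_{AB}^\top=\avg_jf_A(j)f_A(j)^\top\preceq I.
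\]
In a retained row $k$, the $(k,l)$ entry of $D_{AB}$ is $s_{A,k}^{-1}\avg_{A\times B}E_{ij}\phi_{A,k}(i)\psi_l(j)$. Since $\avg_{A\times B}E_{ij}^2\le1$, Bessel's inequality gives $\|D_{AB}\|\le\sqrt d$. To meet the last condition in~\eqref{eq:table}, put
\[
\Theta_B=\sum_Aw_AD_{AB}^\top D_{AB},\qquad C_{AB}=D_{AB}(I+\Theta_B)^{-1/2},\qquad y_j=(I+\Theta_B)^{1/2}\psi(j).
\]
Then $C$ is a table, and $\|y\|_2^2\le K+\sum_Bw_B\tr\Theta_B\le2K$.

\textbf{Making the moves.} For $i\in A$, the vector $z=\cT_My$ has $z_i=\avg_jM_{ij}f_A(j)$. By Bessel's inequality, $|z_i|\le1$ and $|z_i-z_{i'}|\le rL|u_i-u_{i'}|_\infty$ for $i,i'\in A$. Cut $[-1,1]^r$ into at most $(2rd^{3/2}+1)^r\le Q$ cubes of side $1/(rd^{3/2})$. This verifies the covering condition. Make the row move, obtaining $\cA'$.

For $i\in A$, split row $i$ of $E$ into its projection on the span of the retained $f_{A,k}$ and an orthogonal remainder. The coordinates of the projection differ from $z_i$ by a vector that depends only on $A$. The remainders have mean square at most $\|E-E^\flat\|_2^2+K/d$. Averaging over $\cA'$ preserves this orthogonal splitting. So~\eqref{eq:move} and~\eqref{eq:flat} give
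\[
\|M-M_{\cA'}\|_2^2=\|E-E_{\cA'}\|_2^2\le\tfrac14\|E\|_2^2+2\zeta+2\lambda^2K.
\]
The transposed construction, for the same $E$, gives a column move and the same bound for $\|M-M_{\cB'}\|_2^2$. Row averaging and column averaging are commuting orthogonal projections. Thus $\cP'=(\cA',\cB')$ satisfies
\[
\|M-M_{\cP'}\|_2^2\le\tfrac12\|M-M_\cP\|_2^2+4\zeta+4\lambda^2K.
\]
After $\lceil\log_2d\rceil$ repetitions, the squared error is at most $1/d+8\zeta+8\lambda^2K=O_r(Rd^{-1}\log^{16}d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use a standard bound for least squares.

\begin{lemma}\label{lem:ls}
Let $m=n$, and let $\cF\subseteq[-1,1]^{n\times n}$ be a fixed finite set. Suppose that $\hat M$ minimizes the squared loss on $\Omega$ over a nonempty subset $\cF'\subseteq\cF$, which may depend on the data. Then
\[
\MSE(\hat M)\le3\,\bbE\min_{F\in\cF'}\|F-M\|_2^2+O\Bigl(\frac{\log(2|\cF|)}{dn}\Bigr).
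\]
\end{lemma}
\begin{proof}
For fixed $F$, the variable $(F_{ij}-X_{ij})^2-(M_{ij}-X_{ij})^2$ has mean $(F_{ij}-M_{ij})^2$ and absolute value at most $4|F_{ij}-M_{ij}|$. Apply Bernstein's inequality to its average over all $n^2\ge dn$ entries. Then apply it, given $X$, to its average over $\Omega$. With probability at least $1-4\ee^{-s}$, the latter average differs from $\|F-M\|_2^2$ by at most $\frac12\|F-M\|_2^2+O(s/(dn))$. Take a union bound over $\cF$, use the minimality of $\hat M$, and integrate the tail.
\end{proof}

\textbf{The main case.} Assume~\eqref{eq:case}. Choose $c_r$ so that Propositions~\ref{prop:l1} and~\ref{prop:l2} together use at most $T/4$ moves. Follow one branch of Algorithm~\ref{alg:main}. With each batch, attempt the next move. If it fails, pass to the child that is the unchanged grid.

The attempted move is determined by $M$, $X$ and the earlier batches. By Lemma~\ref{lem:move}, it succeeds with conditional probability at least $1/2$. The probability of fewer than $T/4$ successes is at most $\ee^{-T/8}\le1/d$. Including the exceptional event for $X$, generation $T$ therefore contains a grid as in Proposition~\ref{prop:l2} with probability $1-O(1/d)$.

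Let $\cF$ consist of all $\Gamma$-valued block matrices with at most $Q^T$ cells on each side. Then
\[
\log|\cF|\le2nT\log Q+Q^{2T}\log(3d)=O_r(n\log^7d).
\]
Rounding to $\Gamma$ changes each entry by at most $1/d$, so Lemma~\ref{lem:ls} gives the stated MSE.

A child is specified by at most $Q^{2T}d^{O(r)}$ numbers, each with $d^{O(1)}$ possible values. The search thus visits $\exp\exp(O_r(\log^7d))$ grids. Each requires a semidefinite program and linear algebra of size $n^{O(1)}$.

\textbf{Other square matrices.} If $d<d_0(r)$, output zero. Otherwise suppose $\log n<\log^8d$. Use least squares over the set $\cF$ of all matrices $h(Z')$, where $Z'$ has rank at most $r$ and $h$ is nondecreasing with values in $\Gamma$. This set contains a matrix within $1/d$ of $M$ in every entry.

We need two facts from~\cite{bpr}. A family of $s$ quadratic polynomials in $k$ real variables has at most $(2s)^{O(k)}$ sign patterns. If its coefficients are bounded integers, the feasibility of a system of sign conditions can be decided in time $(2s)^{O(k)}$. Apply these facts to the differences of entries of $Z'$, as polynomials in its $2rn$ factor entries. There are $\exp(O(rn\log n))$ weak orderings of the entries. Each has at most $(n^2+1)^{2d+1}$ monotonic labellings by $\Gamma$. As $d\le n$, Lemma~\ref{lem:ls} gives an MSE of $O(r\log n/d)=O_r(\log^8d/d)$. We can list $\cF$ by testing every $\Gamma$-valued matrix, in time $\exp((rn)^{O(1)})=\exp\exp(O_r(\log^8d))$.

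\textbf{Rectangular matrices.} We may assume that $d$ is large. Cover the rows by $\lceil n/m\rceil$ groups of $m$ rows, so that each row is used at most twice. A group receives at least $dm/2$ draws with probability at least $1-\ee^{-dm/8}$. In that case apply the square algorithm to its first $\lfloor dm/2\rfloor$ draws, which are independent and uniform in the group. Otherwise output zero on the group. Estimate each row from one group containing it. Summing the errors changes the bound by a constant factor. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\textbf{The instance.} Put $q=\lceil R\rceil\le2R$, $\delta=q^{-1/(r-1)}$ and $a=R/(8\sqrt d)\le1/8$. Take a maximal family of unit vectors $\omega_k\in\bbR^r$ with $|\omega_k\pm\omega_l|\ge\delta$ for $k\ne l$. The caps of Euclidean radius $\delta$ about the points $\pm\omega_k$ cover the sphere, and each has normalized measure at most $\delta^{r-1}/2$. So the family has at least $q$ members. Distinct members satisfy $|\omega_k^\top\omega_l|\le1-\delta^2/2$.

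Let $g$ be odd, zero on $[0,1-\delta^2/2]$, equal to $a$ on $[1,\infty)$, and linear in between. By~\eqref{eq:R}, $R/\sqrt d\le LR^{-2/(r-1)}\le4L\delta^2$. Hence $a\le L\delta^2/2$, and $g$ satisfies M2.

Give every row and column an independent uniform label in $[q]$ and an independent uniform sign. Write $k_i,s_i$ for those of row $i$, and $k_j',s_j'$ for those of column $j$. Put $Z_{ij}=s_is_j'\,\omega_{k_i}^\top\omega_{k_j'}$. Then M1 holds, with
\[
M_{ij}=a\,s_is_j'\,\mathbf 1\{k_i=k_j'\}.
\]
Given $M$, let the $X_{ij}\in\{-1,1\}$ be independent with means $M_{ij}$. It suffices to bound from below the error at one fixed entry $e_0$, averaged over this prior.

\textbf{Reduction to cumulants.} Condition on $\Omega$. For a set $\alpha$ of entries, write $M^\alpha=\prod_{e\in\alpha}M_e$, and use the same notation for other arrays. Let $\kappa_\alpha$ be the joint cumulant of $M_{e_0}$ and the variables $M_e$, $e\in\alpha$. The moment--cumulant formula gives
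\[
\bbE[M_{e_0}M^\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\bbE M^{\alpha\setminus\beta}.
\]
Put $\xi_e=(X_e-M_e)/(1-M_e^2)$. Given $M$, these variables are independent and centred, with $\bbE[\xi_eX_e\mid M]=1$ and $\bbE[\xi_e^2\mid M]\le2$. Define
\[
\Xi=\sum_{\beta\subseteq\Omega,\ |\beta|\le D}\kappa_\beta\xi^\beta.
\]
For $\alpha\subseteq\Omega$ with $|\alpha|\le D$, the formula above shows that $\bbE[\Xi X^\alpha]=\bbE[M_{e_0}X^\alpha]$. These monomials span the polynomials $f$ of degree at most $D$ in the observed values. Hence
\[
\bbE(f-M_{e_0})^2=\bbE M_{e_0}^2-2\bbE[f\Xi]+\bbE f^2\ge a^2/q-\bbE\Xi^2.
\]
The $\xi^\beta$ are orthogonal, and $\beta\subseteq\Omega$ has probability at most $(d/n)^{|\beta|}$. Averaging over $\Omega$ therefore gives
\begin{equation}\label{eq:ld}
\bbE(f-M_{e_0})^2\ge\frac{a^2}q-\sum_{|\alpha|\le D}\kappa_\alpha^2\Bigl(\frac{2d}n\Bigr)^{|\alpha|}.
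\end{equation}

\textbf{Bounding the cumulants.} Let $\bar\alpha$ be the bipartite multigraph formed by $\alpha$ and one extra copy of $e_0$. If $\bar\alpha$ is disconnected, then $\kappa_\alpha=0$ by independence. Otherwise let it have $v$ vertices and cycle rank $\chi$, so that $|\alpha|=v-2+\chi$. We have
\[
\kappa_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\bbE M^P,
\]
where $\pi$ runs over the partitions of the edges of $\bar\alpha$. Because of the signs, $\bbE M^P=0$ unless all degrees in $P$ are even. In that case $\bbE M^P=a^{|P|}q^{-t(P)}$, where $t(P)$ is the number of edges in a spanning forest of $P$. Connectedness gives $\sum_{P\in\pi}t(P)\ge v-1$.

Fix a spanning tree of $\bar\alpha$. An even subgraph is determined by its edges outside the tree, and a nonempty one has at least one such edge. So $\kappa_\alpha=0$ if $\chi=0$. If $\chi\ge1$, there are at most $\chi^\chi$ ordered partitions into even subgraphs, and
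\[
|\kappa_\alpha|\le\chi^\chi a^{|\alpha|+1}q^{-(v-1)}.
\]

\textbf{Summation.} The number of sets $\alpha$ with given $v$ and $\chi$ is at most
\[
\binom{2n}{v-2}v^{v-2}v^{2\chi}\le\ee^2(2\ee n)^{v-2}v^{2\chi}.
\]
Since $v\le2D$ and $\chi\le D$, the sum in~\eqref{eq:ld} is at most
\[
\frac{\ee^2a^2}{q^2}\sum_{v\ge2}\Bigl(\frac{4\ee da^2}{q^2}\Bigr)^{v-2}\sum_{\chi\ge1}\Bigl(\frac{8D^4da^2}{n}\Bigr)^{\chi}.
\]
As $da^2=R^2/64$, the two ratios are at most $\ee/16$ and $1/32$. The whole expression is thus at most $a^2/(2q^2)$. By~\eqref{eq:ld}, the error is at least $a^2/(2q)\ge R/(256d)$. \qed

\end{document}
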